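# Online Contract Selection with Regular and Log-Concave Types: Regret $T^{3/5}$ and $T^{4/7}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online contract selection problem of Tekin and Liu, a seller repeatedly offers $m$ contracts to buyers with ordered preferences and observes only which contract is taken. In their data plan and spectrum examples, their algorithm has regret $\tilde O(mT^{5/6})$. We determine how far this can be improved under the standard distributional assumptions of mechanism design. With one contract, these assumptions are known to give regret $\tilde O(\sqrt T)$. We show that a second contract destroys this rate. For every $m\ge2$, the minimax regret is $\tilde\Theta(T^{3/5})$ for regular and for monotone hazard rate distributions, and $\tilde\Theta(T^{4/7})$ for log-concave densities. The first lower bound holds for all coefficients in the two examples, and the second for an explicit open range of them. The matching upper bounds hold for all ordered preferences and do not depend on $m$.

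## I. Introduction

In the online contract selection problem [1], buyers arrive one at a time and choose from a bundle of $m$ contracts. Each choice depends on a private type drawn from an unknown distribution. The seller wants to earn nearly as much over $T$ steps as the best fixed bundle.

This is a bandit problem with an $m$-dimensional continuum of arms. Tekin and Liu [1] use the ordering of the acceptance regions to obtain regret $\tilde O(mT^{5/6})$ when the boundaries of these regions are Lipschitz. They note that faster bandit algorithms need concavity, or a growth condition near the maximum, which the seller's payoff may lack.

For a single posted price, the usual remedy is a shape constraint on the distribution. The regret is of order $T^{2/3}$ in general [2], [3], but it is $\tilde O(\sqrt T)$ for regular distributions [4]. In this paper we ask what shape constraints achieve for a bundle. For the data plan and spectrum examples of [1], the answer is as follows.

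| Type distribution | $m=1$ [4] | $m\ge2$ (this paper) |
|---|---|---|
| regular | $\tilde O(T^{1/2})$ | $\tilde\Theta(T^{3/5})$ |
| monotone hazard rate (MHR) | $\tilde O(T^{1/2})$ | $\tilde\Theta(T^{3/5})$ |
| log-concave density | $\tilde O(T^{1/2})$ | $\tilde\Theta(T^{4/7})$, in the range of Theorem 4 |

The lower bounds rest on distributions that have a whole curve of optimal bundles, and that satisfy the shape constraint strictly on an interval swept by this curve. Along the curve, the revenue lost on one contract is recovered exactly on the others. The strictness leaves room to hide a small improvement anywhere on the curve, and the seller has to search for it.

For the upper bounds, the seller must estimate a possibly nonsmooth distribution while offering only near-optimal bundles. We give a test with at most nine queries that certifies a polynomial fit on an arbitrary set of points.

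Section II states the model. Section III presents the algorithm and Section IV bounds its regret. Section V proves the lower bounds. Section VI compares the results with earlier work.

## II. Problem Formulation and Preliminaries

A bundle is a vector $\boldsymbol x$ with $0=x_0\le x_1\le\dots\le x_m\le1$. A repeated or zero entry amounts to offering fewer contracts. Types $\theta_1,\dots,\theta_T$ are independent, with an unknown density $f$ on $[0,1]$ bounded by a known $f_{\max}$. Write $S(z)=P(\theta>z)$.

**Assumption 1 (Ordered preferences [1]).** There is a known function $g$ with values in $[0,1]$, Hölder continuous with constant $L$ and exponent $\alpha$, such that $g(x,y)\le g(y,y')$ for $x\le y\le y'$. The *thresholds* of a bundle are $z_i=g(x_{i-1},x_i)$ for $1\le i\le m$. The buyer takes $x_i$ if $z_i<\theta\le z_{i+1}$, where $z_{m+1}=1$, and takes nothing if $\theta\le z_1$.

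A buyer who takes $x_i$ pays $x_i$. With $\Delta_i=x_i-x_{i-1}$, the seller's expected payoff is
$$U(\boldsymbol x)=\sum_{i=1}^m x_i\big(S(z_i)-S(z_{i+1})\big)=\sum_{i=1}^m\Delta_iS(z_i).\tag{1}$$
Call $z_i$ *active* if $\Delta_i>0$. The payment reveals whether $\theta>z_i$ for every active threshold.

**Example 1 (Linear boundaries).** In both the data plan and the spectrum example of [1],
$$g(x,y)=(1-\lambda)x+\lambda y,\qquad 0<\lambda<1.\tag{2}$$
In the notation of [1], $\lambda=a/(a+b)$ in the first and $\lambda=1/a$ in the second.

We consider three classes of densities bounded by $f_{\max}$:

- $\mathcal F_{\rm reg}$: $1/S$ is convex on $\{S>0\}$. This is Myerson regularity, that is, monotonicity of the virtual value $z-S(z)/f(z)$.
- $\mathcal F_{\rm mhr}$: $S$ is log-concave.
- $\mathcal F_{\rm lc}$: $f$ is log-concave.

It is standard that $\mathcal F_{\rm lc}\subset\mathcal F_{\rm mhr}\subset\mathcal F_{\rm reg}$ [5].

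The number of offers is fixed, as in Section V of [1], so the cost of offering cancels. The regret is
$$R(T)=T\max_{\boldsymbol x}U(\boldsymbol x)-E\sum_{t=1}^TU(\boldsymbol x(t)).$$
For given $g$ and $m$, let $R^*(T,\mathcal F)$ be the infimum over randomized algorithms of the supremum of $R(T)$ over $f\in\mathcal F$.

**Remark 1.** Under (2) with $m=1$, the payoff $xS(\lambda x)$ is a posted-price revenue. For regular $f$ it is single-peaked, and it is concave and 1-Lipschitz to the left of its peak. Singla and Wang [4, Section 2] establish these properties and show that they give regret $O(\sqrt T\log T)$.

## III. A Learning Algorithm with Shape Constraints

We call the algorithm *type learning with shape constraints* (TLSC). It uses $k=2$ for $\mathcal F_{\rm reg}$ and $k=3$ for $\mathcal F_{\rm lc}$.

TLSC offers contracts from the grid $\{1/n_T,2/n_T,\dots,1\}$, where
$$1/n_T+f_{\max}L(\sqrt2/n_T)^\alpha\le1/T.$$
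By the two expressions in (1), rounding a bundle to the grid changes $U$ by at most $1/T$. The size of the grid will not enter the regret.

The algorithm keeps a set $Z$ of thresholds. Each $z\in Z$ has a *witness*, which is a bundle with $z$ as an active threshold. To *query* $z$ at accuracy $\epsilon$, TLSC offers its witness $\lceil\epsilon^{-2}\log T\rceil$ times and records the frequency $\bar S(z)$ of the event $\theta>z$.

For a finite set $Y$ with more than $k$ points, choose *nodes* $\xi_1,\dots,\xi_k\in Y$ that maximize $\prod_{i<j}|\xi_i-\xi_j|$. These are the classical Fekete points. Let $Y_j$ consist of the points of $Y$ that are at least as close to $\xi_j$ as to any other node. The *test set* is
$$\mathcal T(Y)=\bigcup_{j=1}^k\{\xi_j,\ \min Y_j,\ \max Y_j\}.$$
It has at most nine points, including $\min Y$ and $\max Y$.

Finally, put
$$\Psi(s)=s^{1/k}-(1-s)^{1/k},\qquad A=3\cdot10^6.$$
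We do not optimize constants.

> **TLSC.** Start with all active thresholds of grid bundles in $Z$, with arbitrary witnesses. Run the following phase for $\epsilon=1/2,1/4,\dots$, stopping at time $T$.
>
> 1. Call FIT$([0,1])$ to obtain estimates $\hat S$ on $Z$.
> 2. Among grid bundles whose active thresholds all lie in $Z$, keep those for which $\hat U=\sum_i\Delta_i\hat S(z_i)$ is within $2A\epsilon$ of its maximum.
> 3. Replace $Z$ by the set of active thresholds of the kept bundles, and use kept bundles as witnesses.
>
> **FIT$(I)$.** Let $Y=Z\cap I$.
>
> 1. If $|Y|\le k$, query every point of $Y$, set $\hat S=\bar S$ there, and return.
> 2. Query $\mathcal T(Y)$. Let $P$ be the polynomial of degree less than $k$ that interpolates $\bar S$ at the nodes.
> 3. *Accept* $I$ and set $\hat S=P$ on $Y$ if both of the following hold:
>    - (a) $\Psi(\bar S(\min Y))-\Psi(\bar S(\max Y))\le5\epsilon^{1/k}$;
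>    - (b) $|\bar S-P|\le40\epsilon$ on $\mathcal T(Y)$.
> 4. Otherwise *split* $I$ and call FIT on its two closed halves.

Since $\hat U$ is a sum over consecutive pairs of contracts, steps 2 and 3 of TLSC reduce to forward and backward dynamic programming on the grid. No optimization oracle is needed.

## IV. Analysis of the Regret of TLSC

In this section $T\ge4$, $\Lambda=\log(f_{\max}T)$, and $C$ denotes absolute constants.

**Theorem 1.** *Under Assumption 1, TLSC satisfies*
$$R(T)\le C\Lambda^{6/5}T^{3/5}\ \text{ on }\mathcal F_{\rm reg},\qquad R(T)\le C\Lambda^{9/7}T^{4/7}\ \text{ on }\mathcal F_{\rm lc}.$$

**Remark 2.** These bounds do not depend on $m$, $L$ or $\alpha$, and they depend only logarithmically on $f_{\max}$.

We need three lemmas. Call a function *$k$-monotone* if its divided differences of order $k$ are all nonnegative or all nonpositive. Concave functions are 2-monotone, and functions with a convex derivative are 3-monotone. Subtracting a polynomial of degree less than $k$ preserves the property.

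**Lemma 1.** *The Lagrange basis polynomials $\ell_j$ of the nodes satisfy $|\ell_j|\le1$ on $Y$. Every $k$-monotone $G$ satisfies $\max_Y|G|\le19\max_{\mathcal T(Y)}|G|$.*

*Proof.* Replacing $\xi_j$ by $z$ multiplies the maximized product by $|\ell_j(z)|$, which proves the first claim. On $Y_j$, each factor $(z-\xi_i)/(\xi_j-\xi_i)$ of $\ell_j$ is at least $1/2$. Hence $1/4\le\ell_j\le1$ there.

Let $M=\max_{\mathcal T(Y)}|G|$, and let $P_G$ interpolate $G$ at the nodes. Then $|P_G|\le3M$ on $Y$. For $z\in Y_j$, the ratio $(G-P_G)(z)/\ell_j(z)$ is a fixed multiple of the divided difference of $G-P_G$ at $z$ and the nodes other than $\xi_j$. By $k$-monotonicity, it is monotone in $z$.

At the two ends of $Y_j$ the ratio has absolute value at most $16M$. Thus $|G-P_G|\le16M$ on $Y_j$, and $|G|\le19M$. ∎

For a log-concave density, let $\sigma$ be the right derivative of $\log f$. In the interior of the support,
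$$\min(S,1-S)\le f,\qquad |\sigma|\min(S,1-S)\le f.\tag{3}$$
Both inequalities follow by integrating $f(z+t)\le f(z)e^{\sigma(z)t}$ over the side on which $\sigma(z)t\le0$.

For $I=[a,b]$, write $\omega(I)=S(a)-S(b)$ and $D(I)=\Psi(S(a))-\Psi(S(b))$.

**Lemma 2.** *On every interval $I$, the function $S$ is uniformly within $150D(I)^k$ of a $k$-monotone function $G$.*

*Proof.* Put $p=S(a)$ and $q=S(b)$.

Let $k=2$. If $q=0$, take $G=0$. Otherwise $G=p+q-pq/S$ is concave, and
$$0\le G-S=(p-S)(S-q)/S\le(\sqrt p-\sqrt q)^2\le D^2.$$

Let $k=3$, assume $\omega>0$, and put $s=\min(q,1-p)$. Then $D\ge(s+\omega)^{1/3}-s^{1/3}$, so
$$D^3\ge\frac{\omega^3}{27(s+\omega)^2}.$$
If $\omega\ge s$, then $\omega\le108D^3$ and a constant $G$ suffices.

If $\omega<s$, then (3) shows that $\log f$ varies by at most $\omega/s<1$ on $I$. Let $\bar f=\max_If$, so that $|I|\bar f\le e\omega$, and set
$$G(z)=p-\int_a^z\bar f\,\big(1+\log(f/\bar f)\big).$$
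Its derivative is convex. Since $0\le e^y-1-y\le y^2/2$ for $y\le0$,
$$|G-S|\le\tfrac12|I|\bar f(\omega/s)^2\le e\omega^3/(2s^2)\le150D^3.\qquad∎$$

Call a query *accurate* if $|\bar S-S|\le\epsilon$. We have $|\Psi(s)-\Psi(s')|\le2|s-s'|^{1/k}$. So with accurate queries, the left side of test (a) is within $4\epsilon^{1/k}$ of $D([\min Y,\max Y])$.

**Lemma 3.** *If $\epsilon\ge1/T$ and all queries are accurate, then FIT$([0,1])$ makes at most $C\Lambda^2\epsilon^{-1/k}$ queries, and $|\hat S-S|\le A\epsilon$ on $Z$.*

*Proof.* Put $\tau=\epsilon^{1/k}$.

*Accuracy.* If $I$ is accepted, then $D([\min Y,\max Y])\le9\tau$. Lemma 2 gives a $k$-monotone $G$ within $\eta=150\cdot9^3\epsilon$ of $S$ on $Y$. By test (b), $|G-P|\le\eta+41\epsilon$ on the test set. Lemma 1 then gives
$$|S-P|\le\eta+19(\eta+41\epsilon)\le A\epsilon\quad\text{on }Y.$$

*Number of queries.* Call $I$ *good* if $D(I)\le\tau$ and $S$ is within $8\epsilon$ on $I$ of a polynomial $P_0$ of degree less than $k$. A good interval passes test (a). It also passes test (b), because $|\bar S-P_0|\le9\epsilon$ and $|P-P_0|\le27\epsilon$ on the test set.

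Intervals of length at most $\epsilon/(8f_{\max})$ are good, so the recursion has at most $C\Lambda$ levels. It remains to show that each level has at most $C\Lambda/\tau$ intervals that are not good.

Let $K=\{z:\epsilon\le S(z)\le1-\epsilon\}$. At a given level, at most four intervals contain an endpoint of $K$, and at most $3/\tau$ have $D>\tau$ or $\omega>\tau$. Discard these. A remaining interval outside $K$ has $\omega\le\epsilon$ and is good. So consider the remaining intervals $I\subset K$.

For $k=2$, the function $(1/S)'=f/S^2$ is nondecreasing. On $K$ it is at most $f_{\max}/\epsilon^2$ and at least $(1/S(z)-1)/z\ge\epsilon$. Hence $\log f=\log(f/S^2)+2\log S$ has total variation at most $C\Lambda$ on $K$.

Therefore $\log f$ oscillates by at most $\tau$ on all but $C\Lambda/\tau$ intervals. On these, $S$ is within $\omega\tau\le\epsilon$ of a line of slope $-\inf_If$, so they are good.

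For $k=3$, (3) gives $f\ge\epsilon$ and $|\sigma|\le f_{\max}/\epsilon$ on $K$. Let $v=\int_I\sqrt{1+\sigma^2}$, and let $u$ be the oscillation of $\operatorname{arsinh}\sigma$ in the interior of $I$. Since $\log f$ is unimodal and $\sigma$ is monotone, the sums of $v$ and of $u$ over the level are at most $C\Lambda$. So $u,v\le\tau$ on all but $C\Lambda/\tau$ intervals.

On such an interval let $M=\sup\sqrt{1+\sigma^2}$ and $\bar f=\sup f$, with suprema over the interior. Since $u,v\le1$, we have $|I|M\le ev$ and $|I|\bar f\le e\omega$. The oscillation of $f'=\sigma f$ is at most $\bar fM(u+v)$. A quadratic Taylor polynomial of $S$ therefore has error at most
$$\tfrac12|I|^2\bar fM(u+v)\le\tfrac12e^2\omega v(u+v)\le8\epsilon,$$
and the interval is good. ∎

*Proof of Theorem 1.* By Hoeffding's inequality, all queries are accurate with probability at least $1-2/T$. The complementary event contributes at most 2 to the regret, so assume that they are accurate. A complete phase lasts at least $\epsilon^{-2}$ steps, so every phase that starts has $\epsilon\ge1/T$.

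Since $\sum_i\Delta_i\le1$, Lemma 3 gives $|\hat U-U|\le A\epsilon$ for all bundles considered in step 2. By induction, the best grid bundle is always kept, and every kept bundle is within $4A\epsilon$ of it. Each step of the phase with accuracy $\epsilon$ thus has regret at most $8A\epsilon+1/T$.

That phase lasts at most $C\Lambda^3\epsilon^{-2-1/k}$ steps. Separating the phases at any $\epsilon_0>0$ gives
$$R(T)\le C\Lambda^3\epsilon_0^{-1-1/k}+8A\epsilon_0T+3.$$
Take $\epsilon_0=(\Lambda^3/T)^{k/(2k+1)}$. ∎

## V. Lower Bounds on the Regret

In this section $g$ is given by (2). We allow the seller to observe whether $\theta>z_i$ for every $i$.

Let $S_0$ have density $f_0\in\mathcal F$, payoff $U_0$ and optimal value $U_0^*$. A closed interval $J$ of length at least $\delta$ is a *ridge of order $k$ with margin $\delta$* if the following hold.

- **(R1)** Every $z\in J$ is a threshold $z_i$ of some optimal bundle with $\Delta_i\ge\delta$.
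- **(R2)** Every bundle with $z_i,z_j\in J$ for some $i\ne j$ has $U_0\le U_0^*-\delta$.
- **(R3)** We have $f_0\ge\delta$ on $J$. For every smooth $b$ supported in $J$ with $\|b\|_{C^k}\le\delta$, the function $S_0+b$ is the survival function of a density in $\mathcal F$.

Condition (R2) is needed because two nearby thresholds reveal much more than one.

**Theorem 2.** *If some member of $\mathcal F$ has a ridge of order $k\in\{2,3\}$ with margin $\delta>0$, then $R^*(T,\mathcal F)\ge c(\delta)\,T^{(k+1)/(2k+1)}$, where $c(\delta)>0$.*

*Proof.* Shrink $J$ to length $\delta$. Divide its middle third into $N=\lceil4T^{1/(2k+1)}\rceil$ intervals $J_j$ of length $h=\delta/(3N)$.

Let $b_j\ge0$ be a copy of one fixed smooth bump, scaled to have support inside $J_j$ and height $\epsilon=\kappa h^k$. For small $\kappa=\kappa(\delta)$ we have $\|b_j\|_{C^k}\le\delta/2$. Then $S_j=S_0+b_j$ has a density $f_j\in\mathcal F$, with $f_j\ge\delta/2$ on $J$.

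Let $M$ count the steps with at least two thresholds in $J$. Let $N_j$ count the steps with exactly one threshold in $J$, that threshold lying in $J_j$.

Under $S_j$, the optimum is at least $U_0^*+\delta\epsilon$ by (R1). A step not counted by $N_j$ earns at most $U_0^*$, either because it misses the bump or by (R2). The regrets therefore satisfy
$$R_j\ge\delta\epsilon\,(T-E_jN_j),\qquad R_0\ge\delta E_0M.\tag{4}$$
If $E_0M>\epsilon T$, we are done. Otherwise choose $j$ with $E_0N_j\le T/N$. We bound the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence.

- In a step counted by $N_j$, only two outcome probabilities change, each by at most $\epsilon$. Both are at least $\delta^2/6$, so the divergence is at most $12\epsilon^2/\delta^2$.
- In a step counted by $M$, the divergence is at most that of $\theta$ itself, which is at most $\int(b_j')^2/f_j\le C(\delta)\epsilon^2/h$.
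- In all other steps it is zero.

By the chain rule, the laws of the whole history satisfy
$$\mathrm{KL}(P_0\|P_j)\le C(\delta)\Big(\frac{\epsilon^2T}{N}+\frac{\epsilon^3T}{h}\Big)\le C(\delta)(\kappa^2+\kappa^3).$$
Here we used $h\le1/N$ and $3k-1\ge2k+1$. Choose $\kappa$ so that the right side is at most $1/8$. Pinsker's inequality gives $E_jN_j\le T/N+T/4\le T/2$, and (4) gives $R_j\ge\delta\epsilon T/2$. ∎

**Remark 3.** The bound persists if the seller may pay a fixed positive fee in any step to see $\theta_t$ exactly. Take $\delta$ below the fee and count these steps in $M$.

It remains to construct ridges. The function (2) is homogeneous, and if $S$ vanishes beyond $\bar z$, then contracts above $\bar z/\lambda$ are never sold. We may therefore allow types and contracts in $[0,\infty)$ and any total mass. At the end we divide all lengths by $\bar z/\lambda$ and normalize the mass.

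### A. Monotone hazard rates

**Theorem 3.** *Let $0<\lambda<1$ and $f_{\max}\ge12/(\lambda^3(1-\lambda))$. There is $c(\lambda)>0$ such that, for all $m\ge2$ and all $T$,*
$$R^*(T,\mathcal F_{\rm mhr})\ge c(\lambda)\,T^{3/5}.$$

*Proof.* We give the revenue of the first contract a parabolic peak. We then tune a linear tail so that the other contracts recover exactly what is lost by moving off that peak.

*Construction.* Put
$$\mu=1/\lambda,\qquad s=\lambda(1-\lambda)/6,\qquad\rho=1-s,\qquad q=1-s/2.$$
Then $s\le1/24$, $\mu-1\ge6s$ and $\mu\rho-1\ge5\mu s$.

For any nonincreasing $S\ge0$ we have $\lambda\Delta_iS(z_i)\le\int_{x_{i-1}}^{z_i}S$, and so
$$\sum_{i>j}\Delta_iS(z_i)\le\mu\int_{x_j}^\infty S.\tag{5}$$
Let $V$ be the optimal payoff of $m-1$ contracts in $[0,\infty)$ for $S(z)=(1-z)^+$. One contract earns $\mu/4$, so (5) gives $\mu/4\le V\le\mu/2$.

Set $d=\lambda/(2sV)$, which lies in $[\lambda^2/s,2\lambda^2/s]$, and define
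$$S_0(z)=\begin{cases}1,&0\le z\le\rho,\\[2pt] \big(q-\frac{(1-z)^2}{2s}\big)/z,&\rho\le z\le1,\\[2pt] \min\{qe^{-(z-1)/s},\ d(\mu-z)^+\},&z\ge1.\end{cases}$$
On $[1,1+s]$ we have $d(\mu-z)\ge5$, so the exponential branch applies there.

The function $\log S_0$ is concave. Its slope is zero at $\rho$, and on $(\rho,1)$,
$$(\log S_0)''\le-1/s+1/z^2\le-22.\tag{6}$$
At 1 the slope drops from $-1$ to $-1/s$. After that, $\log S_0$ is a minimum of two concave functions. We also have $f_0\le2/s$ everywhere.

We will use the inequality
$$1-S_0\le3sf_0\quad\text{on }(\rho,1+s).\tag{7}$$
On $(\rho,1)$ put $u=(z-\rho)/s$. Then $1-S_0=su^2/(2z)\le su$ and $f_0=(u-(1-S_0))/z\ge u/2$. On $(1,1+s)$ we have $f_0\ge q/(es)\ge1/(3s)$. This proves (7).

*The optimal value is $\mu q$.* For $y\ge\mu\rho$ define
$$\Phi(y)=\mu q-\frac{\lambda}{2s}\big((\mu-y)^+\big)^2.$$
Note that $\Phi(y)\ge\mu\rho$. Two facts hold for such $y$.

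1. We have $yS_0(\lambda y)\le\Phi(y)$, with equality if $y\le\mu$.
2. Up to $m-1$ contracts following a contract $y$ add at most $Vd((\mu-y)^+)^2=\mu q-\Phi(y)$ to (1). This amount is attained if $S_0(z)=d(\mu-z)$ on $[y,\mu]$.

The first is a direct computation. The second follows from $S_0(z)\le d(\mu-z)^+$ by translation and scaling.

Take any bundle, and let $x$ be the largest of $x_0,\dots,x_m$ that is at most $\mu\rho$. The terms of (1) up to $x$ sum to at most $x$.

*Case 1: $x\ge\rho$.* By (5), $U_0\le x+\mu\int_x^\infty S_0$. This bound is convex in $x$. At $x=\rho$ it is at most $\rho+2\mu s\le\mu\rho$, and at $x=\mu\rho$ it is at most $\mu\rho+\mu se^{-5}$. Hence
$$U_0\le\mu q-s/3.\tag{8}$$

*Case 2: $x<\rho$.* If there is no larger contract, then $U_0<\rho$. Otherwise let $y>\mu\rho$ be the next contract, and let $z=g(x,y)$. By the second fact, it suffices to prove
$$G:=x+(y-x)S_0(z)\le\Phi(y).$$

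If $z\ge1+s$, write $G=x+\mu(z-x)S_0(z)$, which is affine in $x$ for fixed $z$. At $x=0$ it is at most $\mu(1+s)/e$, and at $x=\rho$ it is at most $\rho+2\mu s$. Both values are at most $\mu\rho\le\Phi(y)$.

If $z<1+s$, keep $y$ fixed and lower $x$ to zero. The threshold stays in $(\rho,1+s)$, so $y-z\ge4s$. By (7),
$$\partial G/\partial x=1-S_0(z)-(y-z)f_0(z)\le0.$$
Hence $G\le yS_0(\lambda y)\le\Phi(y)$.

Thus $U_0\le\mu q$ in both cases, and the single contract $\mu$ attains this value.

*The ridge.* Since $d\le2\lambda^2/s$, there is $r\in(0,\mu s]$, depending only on $\lambda$, such that $S_0(z)=d(\mu-z)$ on $[\mu-r,\mu]$. Put $J=[1-\lambda r/2,\ 1-\lambda r/4]$.

For $z\in J$, take $x_1=\mu z$ and choose the other contracts optimally. Both facts hold with equality, so this bundle earns $\mu q$. Its first threshold is $z$, which gives (R1).

If $z_i,z_j\in J$ with $i<j$, then $z_i\le x_i\le z_j$, so $x_i\in J\subset[\rho,1]$. Case 1 applies, and (8) gives (R2).

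Finally, $1/4\le f_0\le2$ on $J$, and the strict inequality (6) survives small $C^2$ perturbations. This gives (R3).

All margins depend only on $\lambda$. Dividing lengths by $\mu^2$ gives densities at most $2\mu^2/s=12/(\lambda^3(1-\lambda))$. Apply Theorem 2 with $k=2$. ∎

### B. Log-concave densities

**Theorem 4.** *Let $1/2<\lambda<1$ and $m-1>\lambda(2\lambda-1)/(1-\lambda)$. There are $c>0$ and $\bar f$, depending on $\lambda$ and $m$, such that for $f_{\max}\ge\bar f$ and all $T$,*
$$R^*(T,\mathcal F_{\rm lc})\ge c\,T^{4/7}.$$

**Remark 4.** If $1/2<\lambda<1/\sqrt2$, the condition holds for every $m\ge2$. For the spectrum contracts of [1], this is the range $\sqrt2<a<2$.

*Proof.* Put
$$n=m-1,\qquad\beta=2\lambda-1,\qquad\gamma=\lambda(1+\beta/n),\qquad Q=n+2\lambda.$$
The hypotheses give $\beta>0$ and $1/2<\gamma<1$. We construct $S=S_0$ with total mass $Q$. Write
$$\eta=f/S,\qquad r=-f'/f,\qquad\varphi=z-S/f,\qquad H=S+\gamma\varphi-\lambda Q.$$
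Differentiation gives
$$\eta'=\eta(\eta-r),\qquad\varphi'=2-r/\eta,\qquad H'=\gamma(2-r/\eta)-f.\tag{9}$$

*First piece.* On $[0,z_a]$, where $z_a=n+\lambda$, let $S(z)=Q-z$. Then $f=1$, $\varphi(z_a)=n$ and $H(z)=(2\gamma-1)(z-z_a)$.

*Second piece.* Continue $S$ so that $H=0$. That is, solve
$$S'=-\frac{\gamma S}{S+\gamma z-\lambda Q},\qquad S(z_a)=\lambda.$$
The denominator is $\gamma\lambda$ at $z_a$, so there is a smooth local solution with $f(z_a)=1$.

By (9), $r=\eta(2-f/\gamma)$, and $0<2-1/\gamma<1$. We can therefore choose $z_b>z_a$ such that $0<r<\eta$ and $\varphi<z_a$ on $[z_a,z_b]$. On this interval $\eta'>0$ and $f'<0$, so
$$-(\log f)''=r'=\eta'(2-f/\gamma)-\eta f'/\gamma>0.\tag{10}$$

*Third piece.* Continue $f$ exponentially, with constant $r=r(z_b)$, until $S$ reaches zero at a point $z_c$. Set $f=0$ afterwards. On this piece $f/r-S$ is a positive constant, so $z_c$ is finite and $\eta>r$. By (9), $H'$ increases strictly from zero.

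The resulting density is log-concave, and it is continuous, positive and nonincreasing on $[0,z_c)$. Moreover, $\varphi\ge n$ on $[z_a,z_c)$, and
$$H<0\ \text{ on }[0,z_a),\qquad H=0\ \text{ on }[z_a,z_b],\qquad H>0\ \text{ on }(z_b,z_c).\tag{11}$$

*The optimal bundles.* An optimal bundle exists by compactness. We first show that every optimal bundle has $\Delta_i>0$ and $z_i<z_c$ for all $i$.

Otherwise, deleting zero, repeated and unsold contracts leaves an optimal bundle with fewer than $m$ contracts. Let $y$ be its smallest contract. Inserting a contract just above zero raises the payoff at the rate
$$S(0)-S(\lambda y)-(1-\lambda)yf(\lambda y)\ge\beta yf(\lambda y)>0,$$
which is a contradiction.

The first-order conditions therefore hold. Shifting $x_i,\dots,x_m$ together gives $S(z_i)=\lambda\Delta_if(z_i)+\sum_{l>i}\Delta_lf(z_l)$. Hence
$$x_{i-1}\ge\varphi(z_i),\quad\text{with equality for }i=m.\tag{12}$$
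Varying $x_{i-1}$ alone, for $i\ge2$, gives
$$S(z_{i-1})-\lambda\Delta_{i-1}f(z_{i-1})=S(z_i)+(1-\lambda)\Delta_if(z_i).\tag{13}$$
If $z_{i-1}<z_a$, the left side equals $Q-x_{i-1}-\beta\Delta_{i-1}$. If also $z_i<z_a$, the right side equals $Q-x_{i-1}-\beta\Delta_i$, and so $\Delta_{i-1}=\Delta_i$.

Let $i$ be the first index with $z_i\ge z_a$, or $i=m$ if there is none. By (12), $i\ge2$. Put $x=x_{i-1}$ and $z=z_i$. The first $i-1$ increments all equal $x/(i-1)$. Multiplying (13) by $\lambda$ and using $S=(z-\varphi)f$ gives
$$H(z)+\big(\gamma-(1-\lambda)f(z)\big)\big(x-\varphi(z)\big)+\lambda\beta x\Big(\frac1{i-1}-\frac1n\Big)=0.\tag{14}$$

If $z<z_a$, then $i=m$ and the last two terms vanish, which contradicts (11). So $z\ge z_a$. All three terms of (14) are now nonnegative, by (11), (12) and $\gamma>1-\lambda$. They must all vanish, which forces $i=m$, $z\in[z_a,z_b]$ and $x=\varphi(z)$.

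Every optimal bundle is thus one of the bundles
$$\boldsymbol x^z=\Big(\frac{\varphi}{n},\frac{2\varphi}{n},\dots,\varphi,\ \varphi+\frac{z-\varphi}{\lambda}\Big),\qquad\varphi=\varphi(z),\quad z\in[z_a,z_b].$$
The first $n$ thresholds of $\boldsymbol x^z$ lie below $z_a$, and the last is $z$. From (1),
$$\lambda U_0(\boldsymbol x^z)=\lambda Q\varphi-\gamma\varphi^2/2+(z-\varphi)S(z).$$
The derivative of the right side in $z$ is $-H\varphi'=0$. All the bundles $\boldsymbol x^z$ have the same payoff, so they are exactly the optimal bundles.

*The ridge.* Let $J$ be a nondegenerate closed interval in $(z_a,z_b)$. The last increment of $\boldsymbol x^z$ is $1/(\lambda\eta(z))$, which gives (R1).

The bundles in $[0,z_c/\lambda]^m$ with two thresholds in $J$ form a compact set that contains no optimal bundle. This gives (R2).

The strict inequality (10) survives small $C^3$ perturbations of $S$ on $J$. This gives (R3) when $\bar f$ is large enough. Rescale and apply Theorem 2 with $k=3$. ∎

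Combining Theorems 1, 3 and 4 gives the rates stated in the introduction.

**Corollary 1.** *Under the conditions of Theorem 3, both $R^*(T,\mathcal F_{\rm reg})$ and $R^*(T,\mathcal F_{\rm mhr})$ are $\tilde\Theta(T^{3/5})$, uniformly in $m\ge2$. Under the conditions of Theorem 4, $R^*(T,\mathcal F_{\rm lc})=\tilde\Theta(T^{4/7})$. In particular, for every $m\ge2$, the exponents $3/5$ and $4/7$ are the best possible for an algorithm that covers all ordered preferences.*

## VI. Discussion

The closest lower bound is due to Chen, Jin, Lu and Zhang [6]. For a single price offered to two buyers, they prove regret $\Omega(T^{3/5})$ when both are MHR and $\Omega(T^{2/3})$ when both are regular. There the demand comes from the larger of two values, and it need not satisfy the shape constraint. Here the demand curve itself satisfies the constraint, and the difficulty comes from the interaction of the contracts. Regular and MHR distributions then have the same exponent, while log-concavity gives a different one. We know of no earlier pricing problem in which log-concavity leads to the exponent $4/7$.

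Dai, Lin and Slivkins [7] find the opposite effect for menus of lotteries over one item. A second option lowers the MHR regret from $\tilde\Theta(\sqrt T)$ to $\tilde\Theta(T^{1/3})$. In their model, an additional threshold can be observed at almost no loss of revenue. Condition (R2) shows that the contracts of [1] can make such a local observation costly.

Theorem 2 follows the usual method of hiding a bump on a flat payoff, as in [2] and [3]. The new ingredients are the two ridges and the control of steps with several thresholds. The exponents $(k+1)/(2k+1)$ also govern pricing with $k$ times differentiable revenue [8]. Those results do not imply ours: our classes contain nonsmooth distributions, and with one contract they admit regret $\tilde O(\sqrt T)$.

TLSC uses phased elimination [9]. Its adaptive subdivision is related to active convex regression [10], and to the estimation of a regular distribution from $\tilde\Theta(\epsilon^{-5/2})$ threshold queries [3], [11]. Certifying flatness from a few test points also appears in [3]. Lemma 1 does this for third-order constraints and on arbitrary sets of points, which allows TLSC to query only through near-optimal bundles.

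We leave open the logarithmic factors and the dependence on $m$ of the constants in Theorem 4. We also do not determine the log-concave rate for individual pairs $(\lambda,m)$ outside the range of that theorem, where we prove only the upper bound.

## References

[1] C. Tekin and M. Liu, "Online learning in a contract selection problem," arXiv:1305.3334, 2013.

[2] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," *FOCS*, 2003.

[3] R. Paes Leme, B. Sivan, Y. Teng and P. Worah, "Pricing query complexity of revenue maximization," *SODA*, 2023.

[4] S. Singla and Y. Wang, "Bandit sequential posted pricing via half-concavity," arXiv:2312.12794.

[5] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Economic Theory*, 2005.

[6] H. Chen, Y. Jin, P. Lu and C. Zhang, "The query complexity of uniform pricing," arXiv:2507.12733.

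[7] Y. Dai, T. Lin and A. Slivkins, "The power of two choices in dynamic pricing: As good as full feedback, instance-wise," arXiv:2611.10345.

[8] Y. Wang, B. Chen and D. Simchi-Levi, "Multimodal dynamic pricing," *Management Science*, 2021.

[9] E. Even-Dar, S. Mannor and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, 2006.

[10] M. Simchowitz, K. Jamieson, J. W. Suchow and T. L. Griffiths, "Adaptive sampling for convex regression," arXiv:1808.04523.

[11] R. Paes Leme, B. Sivan, Y. Teng and P. Worah, "Description complexity of regular distributions," *EC*, 2023.
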